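# A smoothness threshold for the complexity of fixed point problems in finite-dimensional p-uniformly convex Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the cost of finding an $\epsilon$-fixed point of a mapping that is quasi-nonexpansive in a $p$-uniformly convex norm on $\mathbb R^n$. The norm has Hölder smoothness of order $k\ge2$, its regularity constants are polynomial in $n$, and a fixed point lies in the unit ball. For $k>p$ we give a deterministic algorithm that takes $(nL)^{O(\log L)}$ operations, where $L=\log(n/\epsilon)$. It applies to nonexpansive mappings and contractions, and it never evaluates the norm. We also prove lower bounds for randomized algorithms that access both the mapping and the norm through local oracles. At accuracy $\epsilon=2^{-n^3}$, the complexity is $n^{\Theta(\log n)}$ if $k>p$ and at least $2^{\Omega(n)}$ if $k\le p$. In the same model, the split equality problem needs $2^{\Omega(n)}$ calls for every $k$, already at inverse polynomial accuracy, although its Bregman version is polynomial. The lower bounds concern quasi-nonexpansive mappings and are not claimed for nonexpansive ones.

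**Keywords** Split equality problem · Fixed point problem · Quasi-nonexpansive mapping · Bregman distance · Uniformly convex space · Oracle complexity

**Mathematics Subject Classification** 47H09 · 47H10 · 47J25 · 65J15 · 68Q25

## 1 Introduction

Let $E_1,E_2,E_3$ be real Banach spaces and let $A:E_1\to E_3$, $B:E_2\to E_3$ be bounded linear operators. Write $F(T)$ for the fixed point set of a mapping $T$. Given $T_i:E_i\to E_i$, the split equality fixed point problem is to

$$\text{find } x\in F(T_1),\ y\in F(T_2)\ \text{ such that } Ax=By. \tag{1.1}$$

It grew out of the split feasibility problem of Censor and Elfving (1994). In Hilbert spaces, Moudafi and Al-Shemas (2013) treated it with the iteration

$$x_{j+1}=T_1\big(x_j-\gamma_jA^*(Ax_j-By_j)\big),\qquad y_{j+1}=T_2\big(y_j+\gamma_jB^*(Ax_j-By_j)\big).$$

Schöpfer et al. (2008) carried split feasibility methods over to $p$-uniformly convex and uniformly smooth spaces. In that setting, Taiwo et al. (2019) proposed a Halpern-type algorithm for the problem

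$$\text{find } x\in F(T_1)\cap\operatorname{Argmin}f,\ \ y\in F(T_2)\cap\operatorname{Argmin}g\ \text{ such that } Ax=By, \tag{1.2}$$

where $f$ and $g$ are proper, convex and lower semicontinuous.

The move to Banach spaces comes with a change in the class of mappings. A mapping $T$ with $F(T)\neq\emptyset$ is *quasi-nonexpansive* if

$$\|Tx-z\|\le\|x-z\|\qquad\text{for all } x \text{ and all } z\in F(T). \tag{1.3}$$

Every nonexpansive mapping with a fixed point satisfies (1.3). The analysis of Taiwo et al. (2019) uses instead the *Bregman quasi-nonexpansive* condition

$$\Delta_p(z,Tx)\le\Delta_p(z,x)\qquad\text{for all } x \text{ and all } z\in F(T). \tag{1.4}$$

(This is the order of the arguments in their proofs.) The two conditions agree in Hilbert space with $p=2$. We ask whether replacing (1.3) by (1.4) is only a convenience, or whether (1.3) gives a harder problem.

We measure the difficulty by the cost of reaching residual $\epsilon$ in dimension $n$. Mann and Halpern iterations come with bounds polynomial in $1/\epsilon$, hence exponential in the number of digits. For the Euclidean norm, cutting-plane methods are polynomial in $n$ and $\log(1/\epsilon)$ (Sikorski et al. 1993; Huang et al. 1999). Chen et al. (2024) and Haslebacher et al. (2025) obtained polynomial query bounds for contractions in $\ell_\infty$ and in all $\ell_p$, respectively. The latter paper asks about general norms.

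Daskalakis et al. (2026) gave a polynomial-time algorithm in $\ell_p$ for even $p$. Polynomial-time algorithms have since been given for $\ell_1$ (arXiv:2612.23939) and for every fixed $1\le p<\infty$ (arXiv:2612.20066). Soleymani and Farina (2026) gave a quasi-polynomial algorithm for $\ell_\infty$. We know of no earlier running time, subexponential in both $n$ and $\log(1/\epsilon)$, for norms without a coordinatewise or polynomial structure.

In this paper we treat general $p$-uniformly convex norms on $\mathbb R^n$ with smoothness of order $k$ (Definition 2.1). For fixed $p,k\ge 2$ and regularity constants polynomial in $n$, we prove the following.

1. If $k>p$, a fixed point of a mapping satisfying (1.3) can be approximated in deterministic quasi-polynomial time (Theorem 3.1).
2. When the norm is a black box, this bound is optimal up to the constant in the exponent for $\epsilon=2^{-n^a}$, $a>2$. If $k\le p$, exponentially many calls are needed at such accuracies (Theorem 3.2 and Corollary 3.3).
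3. For every $k$, problem (1.1) under (1.3) needs exponentially many calls at inverse polynomial accuracy, even for black-box norms $C^k$-close to the Euclidean one (Theorem 4.1). Under (1.4), problem (1.2) is polynomial (Proposition 4.2).

Our algorithm runs a cutting-plane method on the coefficients of a Taylor polynomial, and does so recursively over $O(\log L)$ scales. Its closest precedent is the use of the polynomial $|t|^p$ by Daskalakis et al. (2026). Extracting a convex combination from a cutting-plane run follows Papadimitriou and Roughgarden (2008) and Nemirovski et al. (2010).

Exponential lower bounds are known for Lipschitz mappings (Hirsch et al. 1989), and hardness is known for contractions in general metrics (Daskalakis et al. 2018). Our construction must work with a norm, which is convex, even and homogeneous. Its nested levels resemble the discrete contractions of Fearnley et al. (2020). Hiding a direction by concentration of measure is a standard device; see Carmon et al. (2020).

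The lower bounds count calls to the norm as well as calls to the mapping. They do not apply to a norm that is known completely, and they leave open whether nonexpansive mappings admit a polynomial algorithm.

## 2 Preliminaries

We write $|\cdot|$ for the Euclidean norm on $\mathbb R^n$ and for the induced norms of multilinear forms. The closed Euclidean ball is $\mathbb B(x,r)$. The real numbers $p,k\ge2$ are fixed, and $l=\lceil k\rceil-1$. The constants $c,C>0$ and those in $O(\cdot)$ depend only on $p$ and $k$.

For a smooth norm $\|\cdot\|$ put

$$\Phi=\tfrac1p\|\cdot\|^p,\qquad J_p=\nabla\Phi,\qquad \Delta_p(y,x)=\Phi(y)-\Phi(x)-\langle J_px,y-x\rangle .$$

**Definition 2.1** Let $\kappa\ge2$. A norm on $\mathbb R^n$ is *$(p,k,\kappa)$-regular* if $\Phi$ is of class $C^l$ away from the origin and the following hold.

(R1) $\Delta_p(y,x)\ge\kappa^{-1}|y-x|^p$ for all $x,y$.

(R2) If $|x|=1$ and $|y-x|\le\frac12$, then $|D^\alpha\Phi(x)|\le\kappa$ for $0\le \alpha\le l$, and
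$$|D^l\Phi(y)-D^l\Phi(x)|\le\kappa|y-x|^{k-l}.$$

Condition (R1) is the inequality form of $p$-uniform convexity (Xu 1991), and (R2) implies uniform smoothness. Using (R1) at the origin and (R2) with $\alpha=0$, we get

$$\kappa^{-1}|x|\le\|x\|\le\kappa|x|. \tag{2.1}$$

Using (R1) twice at a midpoint, we get

$$\Phi\Big(\frac{x+y}2\Big)\le\frac{\Phi(x)+\Phi(y)}2-\frac1\kappa\Big|\frac{x-y}2\Big|^p. \tag{2.2}$$

A point $x$ is an *$\epsilon$-fixed point* of $T$ if $|x-Tx|\le\epsilon$. By (2.1), measuring this residual in $\|\cdot\|$ changes it by a factor of at most $\kappa$.

Upper bounds count oracle calls, comparisons and arithmetic operations on real numbers, including powers. Lower bounds are proved in the following more generous model.

**Definition 2.2** A *local algorithm* is a randomized procedure with unlimited computing power. In one call it obtains one of the following:

- the restriction of $T$ to an arbitrarily small neighbourhood of a chosen point;
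- the restriction of $\|\cdot\|$ to an arbitrarily small neighbourhood of a chosen nonzero point;
- the value of $J_p^{-1}$ at a chosen point.

We need two known results. The first is the ellipsoid method with accuracy certificates.

**Lemma 2.3** (Nemirovski et al. 2010) *Let $Y\subset\mathbb R^N$ be a compact convex set given by a separation oracle. Suppose $Y$ lies in a given ball of radius $R$ and contains a ball of radius $r$. Let $G,\eta>0$. There is a deterministic method that produces points $y_1,y_2,\ldots\in Y$, receives after each $y_t$ an arbitrary vector $\zeta_t$ with $|\zeta_t|\le G$, and finally returns weights $\lambda_t\ge0$ with $\sum_t\lambda_t=1$ and*

$$\sum_t\lambda_t\langle\zeta_t,y_t-y\rangle\le\eta\qquad\text{for all } y\in Y.$$

*The numbers of points, oracle calls and operations are polynomial in $N$ and $\log(2+R/r+GR/\eta)$.*

**Lemma 2.4** (Ball 1997) *If $\omega$ is uniform on the unit sphere of $\mathbb R^N$ and $w\in\mathbb R^N$, then $\Pr(|\langle w,\omega\rangle|>s|w|)\le2e^{-Ns^2/2}$ for $s>0$.*

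## 3 Main results

We begin with the algorithm.

**Theorem 3.1** *Let $k>p$ and $\rho,\epsilon\in(0,1]$. Let $X\subset\mathbb R^n$ be a closed convex set that contains $\mathbb B(0,\rho)$ and is given by a separation oracle. Let $T:X\to X$ be quasi-nonexpansive in some $(p,k,\kappa)$-regular norm, with a fixed point $z\in\mathbb B(0,1)$. Put $L=\log_2(2\kappa/(\rho\epsilon))$.*

*Given $p,k,\kappa,\rho,\epsilon$, a deterministic algorithm finds an $\epsilon$-fixed point of $T$ with*

$$\kappa^{O(1)}(nL)^{O(\log L)}$$

*oracle calls and operations. It does not evaluate the norm.*

*Proof* The algorithm works in phases. A phase starts from $x\in X$ with $\|x-z\|\le R$. It either finds an $\epsilon$-fixed point or produces $x'\in X$ with $\|x'-z\|\le R/2$. We start with $x=0$ and $R=\kappa$. Once $R\le\epsilon/(2\kappa)$, we have $|x-Tx|\le2\kappa\|x-z\|\le\epsilon$. So there are $O(L)$ phases.

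Within a phase, replace $T$ by $R^{-1}T(R\,\cdot)$, and rescale $X$ and $z$ accordingly. Thus we may take $R=1$. We halt as soon as a point has residual at most $\epsilon'=\epsilon/\kappa$, since it corresponds to an $\epsilon$-fixed point of the original mapping. Put

$$\varphi(x)=\Phi(x-z),\qquad H=(8\kappa)^{k+1},\qquad\delta(r)=\frac1{4\kappa}\Big(\frac r4\Big)^p .$$

For $0<r\le1/(16\kappa)$, call $x$ *$r$-good* if

$$\tfrac18+2\kappa r\le\|x-z\|\le2-2\kappa r .$$

An *$r$-improver* is a procedure that, given $x\in X$, either halts the algorithm or returns $x^+\in X\cap\mathbb B(x,r)$, in such a way that

$$\varphi(x^+)\le\varphi(x)-\delta(r)\qquad\text{whenever } x \text{ is } r\text{-good}.$$

**Step 1: An improver for very small $r$.** Suppose that $r\le(\epsilon'/2)^p/(2\kappa^2)$. Evaluate $Tx$, and halt if $|x-Tx|\le\epsilon'$. Return $x$ if $|x-Tx|>4\kappa$, which cannot happen when $x$ is $r$-good. Otherwise return

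$$x^+=x+\frac r{4\kappa}(Tx-x).$$

By (1.3) and (2.2), $\varphi((x+Tx)/2)\le\varphi(x)-\kappa^{-1}(\epsilon'/2)^p$. Convexity then gives

$$\varphi(x)-\varphi(x^+)\ge\frac r{2\kappa^2}\Big(\frac{\epsilon'}2\Big)^p\ge r^2\ge\delta(r).$$

**Step 2: Passing to a larger radius.** Suppose that

$$2^{-O(L)}\le r'\le r/2\qquad\text{and}\qquad\delta(r')\ge6Hr^k. \tag{3.1}$$

We build an $r$-improver from $(nL)^{O(1)}$ operations and calls to an $r'$-improver.

Given $x$, put $Y=X\cap\mathbb B(x,r)$, $\eta=Hr^k$ and $\delta=\delta(r)$. All points at which we use improvers have length $2^{O(L)}$, so by convexity $Y$ contains a ball of radius $2^{-O(L)}$. Let $\mathcal P$ be the cube of polynomials in $y-x$ of degree at most $l$ with coefficients in $[-H,H]$. Its dimension is at most $(n+1)^l$.

Apply Lemma 2.3 on $\mathcal P$ with accuracy $\eta/2$. To each proposed polynomial $P$ we respond with the gradient of an affine function $\ell$ on $\mathcal P$, chosen as follows.

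First apply Lemma 2.3 on $Y$, with accuracy $\eta$ and responses $\nabla P(y_t)$. We do not assume that $P$ is convex. This gives points $y_t\in Y$ such that

$$\text{for every } y'\in Y \text{ there is } t \text{ with } \langle\nabla P(y_t),y'-y_t\rangle\ge-\eta. \tag{3.2}$$

Let $\hat y$ minimize $P$ among the points $y_t$. There are three cases. In (b) and (c), $t$ is the index that (3.2) provides for $y'$.

(a) If $P(x)-P(\hat y)\ge2\delta+\eta$, take
$$\ell(S)=S(x)-S(\hat y)-2\delta .$$

(b) If (a) does not apply and $|\hat y-x|\le r/2$, let $y'\in Y$ be the output of the $r'$-improver at $\hat y$, and take
$$\ell(S)=S(y_t)+\langle\nabla S(y_t),y'-y_t\rangle-S(\hat y)+2\eta .$$

(c) If (a) does not apply and $|\hat y-x|>r/2$, let $y'=(x+\hat y)/2$, and take
$$\ell(S)=S(y_t)+\langle\nabla S(y_t),y'-y_t\rangle-\tfrac12\big(S(x)+S(\hat y)\big)+\delta+3\eta .$$

In each case $\ell(P)\ge\eta$. For (b) and (c) this follows from (3.2) and $P(y_t)\ge P(\hat y)$, together with the failure of (a).

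The outer run ends with weights $\lambda_s$ on the functions $\ell_s$ such that

$$\sum_s\lambda_s\ell_s(S)\ge\eta/2\qquad\text{for all } S\in\mathcal P. \tag{3.3}$$

Let $x^+$ be the average of the points $\hat y_s$ from rounds of type (a), with weights proportional to $\lambda_s$. If these weights all vanish, let $x^+=x$. In either case $x^+\in Y$.

Now assume that $x$ is $r$-good. By (2.1), $\max\{2r,1/(8\kappa)\}\le|x-z|\le2\kappa$. By (R2) and homogeneity, the Taylor polynomial $P^*$ of degree $l$ of $\varphi$ at $x$ lies in $\mathcal P$, and

$$|\varphi-P^*|\le\eta,\qquad|\nabla\varphi-\nabla P^*|\le\eta/r\qquad\text{on } Y.$$

Since $\varphi$ is convex, it follows that

$$P^*(y_t)+\langle\nabla P^*(y_t),y'-y_t\rangle\le\varphi(y')+3\eta .$$

In case (b), $\hat y$ is $r'$-good, so $\ell(P^*)\le6\eta-\delta(r')\le0$. In case (c), (2.2) gives $\varphi(y')\le\frac12(\varphi(x)+\varphi(\hat y))-4\delta$, so $\ell(P^*)\le7\eta-3\delta\le0$.

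By (3.3), the rounds of type (a) therefore contribute a positive amount to $\sum_s\lambda_s\ell_s(P^*)$. Thus their weights do not all vanish, and the weighted average of $P^*(x)-P^*(\hat y_s)$ over these rounds exceeds $2\delta$. By convexity,

$$\varphi(x)-\varphi(x^+)\ge2\delta-2\eta\ge\delta .$$

**Step 3: The recursion.** Put $a=(k+p)/(2p)>1$, $r_0=\kappa^{-C}$ and $r_{j+1}=r_j^a$. For large $C$ we have $r_0\le1/(16\kappa)$, $r_{j+1}\le r_j/2$, and

$$\delta(r_{j+1})=\frac{r_j^{(k+p)/2}}{4^{p+1}\kappa}\ge6Hr_j^k .$$

The first $r_j$ to which Step 1 applies has $j=O(\log L)$ and $r_j\ge2^{-O(L)}$. Repeated use of Step 2 now gives an $r_0$-improver of cost $(nL)^{O(\log L)}$.

A phase applies this improver $\lceil1/\delta(r_0)\rceil=\kappa^{O(1)}$ times. If $\frac14\le\|x-z\|\le1$, then $x$ is $r_0$-good and $\varphi$ decreases by at least $\delta(r_0)$. If $\|x-z\|<\frac14$, the next point is within distance $\frac14+\kappa r_0\le\frac12$ of $z$. Since initially $\varphi\le\frac12$, the iterates enter $\{\|x-z\|\le\frac12\}$ during the phase, and they never leave it. □

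The next theorem shows that neither the recursion nor the condition $k>p$ can be avoided.

**Theorem 3.2** *Put $\theta=k-1$ if $k>p$, and $\theta=1$ if $k\le p$. There is a constant $C$ with the following property. Let $n$ be sufficiently large, let $m\ge4$ and $d\ge1$ be integers with $md+1\le n/2$, and let $0<\epsilon\le2^{-Cnd\theta^d}$. Then there is a random pair $(\|\cdot\|,T)$ on $\mathbb R^n$ such that:*

(i) *The norm is $(p,k,n^C)$-regular. If $k>p$ or $p=2$, it is $C^\infty$ away from the origin, and $\|\cdot\|^2-|\cdot|^2$ has $C^k$-norm at most $1/n$ on $\{\frac12\le|x|\le2\}$.*

(ii) *The mapping $T:\mathbb R^n\to\mathbb R^n$ is $C^\infty$ and $2$-Lipschitz for $|\cdot|$. It has a unique fixed point $z$, with $|z|=1$, and $\|Tx-z\|\le(1-\epsilon)\|x-z\|$ for all $x$.*

(iii) *A local algorithm that makes fewer than $Q$ calls returns an $\epsilon$-fixed point with probability at most*

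$$Q\Big(\big(2/m\big)^d+2e^{-n/6400}\Big). \tag{3.4}$$

*Proof* We perturb a fixed norm inside a hidden double cone, which calls to the norm will miss. The perturbation creates $d$ nested levels of coordinates. The mapping reveals a level only after all finer levels have been matched, and an appreciable move at one level makes the finer ones random again.

**Step 1: Notation and random data.** We may assume $Q\le2^n$, since otherwise (3.4) exceeds $1$. Put $q=2$ if $k>p$, and $q=p$ otherwise. Then $\bar k:=q-1+\theta=\max\{k,p\}$.

Choose a large constant $C_0$, then a larger constant $C_1$, and set

$$s_0=n^{-C_0},\quad\sigma_0=s_0^{\theta+1},\quad K=2^{C_1n},\quad s_j=\frac{\sigma_{j-1}}{K^2},\quad\sigma_j=\frac{s_j^\theta}K\quad(1\le j\le d).$$

Thus $\log(1/\sigma_d)=O(nd\theta^d)$. We write $U\lesssim U'$ if $U\le2^{Cn}U'$ with $C$ independent of $C_1$. Every such factor is much smaller than $K$.

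Let $M=md$, and write points as $v=(\hat v,v_0,v_1,\dots,v_M)$ with $\hat v\in\mathbb R^{n-M-1}$. The *level* of the index $i$ is $j(i)=\lceil i/m\rceil$. In formulas involving $i$, we abbreviate $j(i)$ to $j$. Put

$$\lambda=v_0/\sigma_0,\qquad y=(v_1,\dots,v_M)/\lambda\quad(\lambda\ne0),$$

and let $y_{[j]}$ consist of the first $mj$ coordinates of $y$.

Fix a smooth even function $\beta:\mathbb R\to[0,1]$ that equals $1$ on $[-1,1]$ and vanishes outside $(-2,2)$. We interpret $\beta(c\log_2 s)$ as $0$ when $s\le0$. Put

$$\Gamma(v)=\beta(|\hat v|/3)\prod_{i=0}^M\beta(v_i/3).$$

Let $\omega$ be uniform on the unit sphere of $\mathbb R^{n-M-1}$, and set $z=(\omega,0,\dots,0)$. Independently, for $1\le i\le M$ and $\gamma\in\mathbb Z^{m(j-1)}$, take independent *labels* $\phi_{i,\gamma}$ uniform on $[0,2\pi]$. Define

$$\chi_i(y)=\cos\Big(\sum_\gamma\phi_{i,\gamma}\prod_{h=1}^{m(j-1)}\beta(y_h/s_j-\gamma_h)\Big),\qquad u_i(y)=\frac{y_i}{\sigma_j}-\chi_i(y).$$

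The function $\chi_i$ depends only on $y_{[j-1]}$. At most $4^M$ terms of the sum are nonzero at any point, so $|D^\alpha\chi_i|\lesssim s_j^{-\alpha}$ for $\alpha\le l+1$.

At each point, some label has coefficient exactly $1$. The argument of the cosine is therefore uniform modulo $2\pi$. Hence, for each fixed $y$,

$$\Pr\big(|u_i(y)|\le\tfrac3{10}\big)\le\frac{\arccos(2/5)}\pi<\frac12 . \tag{3.5}$$

**Step 2: The norm.** Put $t=t(v)=-\langle\hat v,\omega\rangle$ and

$$\Psi_0(v)=\frac1q\Big(|\hat v|^q+\sum_{i=0}^M\big(v_i^2+s_j^2|\hat v|^2\big)^{q/2}\Big),$$

$$\xi_0=\sigma_0t,\qquad\xi_i=\sigma_j\lambda\,\beta\big(\tfrac13\log_2(\lambda/t)\big)\chi_i(y)\quad(i\ge1),$$

$$b_i(v)=-(s_j|\hat v|)^{q-2}\,\xi_i\,v_i\,\beta\Big(\frac{v_i}{s_jt}\Big)\Gamma\Big(\frac v{4t}\Big),$$

with $b_i=0$ where $t=0$. Let $\Psi=\Psi_0+\sum_{i=0}^M b_i$.

Each $b_i$ is even, homogeneous of degree $q$, and smooth away from the origin. Its support lies in the double cone

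$$|\hat v|\le24|t|,\qquad|v_h|\le24|t|\quad(0\le h\le M). \tag{3.6}$$

Suppose $\frac14\le|v|\le7n$. On the support of $b_i$ we have $|\hat v|\ge|t|\ge1/(96n)$ and $|v_i|\le2s_j|t|$. For $i\ge1$, we also have $\lambda/t\in[1/64,64]$. Each differentiation costs one factor $s_j^{-1}$, so for $\alpha\le l+1$,

$$|D^\alpha b_i(v)|\le N_i\,s_j^{q-1-\alpha}\sigma_j . \tag{3.7}$$

Here $N_0=n^C$ with $C$ independent of $C_0$, and $N_i\lesssim1$ for $i\ge1$. By the choice of $\sigma_j$, this gives

$$|D^\alpha b_i(v)|\le n^{-C_2}s_j^{\bar k-\alpha}, \tag{3.8}$$

where $C_2$ is as large as we wish. Interpolating between $\alpha=l$ and $\alpha=l+1$ shows that $b_i$ has $C^k$-norm $O(n^{-C_2})$ on $\{\frac12\le|v|\le2\}$.

Next we check convexity. For any direction $w$,

$$D^2\Psi_0(v)[w,w]\ge|\hat v|^{q-2}|\hat w|^2+\sum_{h=0}^M\big(v_h^2+s_{j(h)}^2|\hat v|^2\big)^{(q-2)/2}w_h^2 .$$

Let $v$ be a unit vector in the support of $b_i$. Near $v$, the function $b_i$ depends only on $\hat v$, on coordinates of level at most $j$, and on coordinates with $|v_h|\ge12|t|$. For all of these, the coefficient above is at least $(24n)^{2-q}s_j^{q-2}$.

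Since $\bar k\ge q$, (3.8) yields

$$|D^2b_i(v)[w,w]|\le\frac1{100n}D^2\Psi_0(v)[w,w].$$

Thus $\Psi-\Psi_0/2$ is convex. By homogeneity, also $|\Psi-\Psi_0|\le\Psi_0/100$. Therefore

$$\|v\|=(q\Psi(v))^{1/q}$$

is a norm.

If $q=p$, the Bregman distance of $\Psi_0$ between points differing by $w$ is at least

$$c\Big(|\hat w|^p+\sum_h|w_h|^p\Big)\ge cn^{-p/2}|w|^p .$$

This gives (R1). Condition (R2) holds because $|\cdot|^p$ is locally of Hölder class $k$ when $k\le p$.

If $q=2$, then $\|\cdot\|^2$ is smooth away from the origin. On the annulus it is as close to $|\cdot|^2$, in both $C^k$ and $C^2$, as any prescribed power of $1/n$. The same is then true of $\|\cdot\|^p$ and $|\cdot|^p$, so (R1) and (R2) again hold. This proves (i).

**Step 3: Descent directions.** Suppose that

$$|\hat x|\le6,\qquad|x_h|\le6\quad(0\le h\le M),\qquad|\langle\hat x,\omega\rangle|\le\tfrac13, \tag{3.9}$$

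and put $v=x-z$. Then $t\in[\frac23,\frac43]$, $|\hat v|\in[\frac23,7]$ and $v_h=x_h$. Moreover, the factor $\Gamma(v/4t)$ equals $1$ near $v$. We claim that if $|\xi_i|\le4\sigma_j$ and $|v_i-\xi_i|\ge\sigma_j/40$, then

$$\operatorname{sgn}(v_i-\xi_i)\,\partial_i\Psi(v)\ge c\,s_j^{q-2}\sigma_j . \tag{3.10}$$

The functions $b_h$ with $h\ne i$ and $j(h)\le j$ do not depend on $v_i$ near $v$. By (3.7), those with $j(h)>j$ contribute an error $E$ with $|E|\lesssim s_j^{q-2}\sigma_j/K^2$. Put $\psi(s)=s\beta(s)$. Then

$$\partial_i\Psi(v)=\big(v_i^2+s_j^2|\hat v|^2\big)^{(q-2)/2}v_i-(s_j|\hat v|)^{q-2}\,\xi_i\,\psi'\Big(\frac{v_i}{s_jt}\Big)+E .$$

If $|v_i|\ge(5+4\sup|\psi'|)\sigma_j$, the first term dominates, and it has the sign of $v_i-\xi_i$. Otherwise $|v_i|=O(\sigma_j)=o(s_j)$. The factor $\psi'$ then equals $1$, and

$$\partial_i\Psi(v)=(s_j|\hat v|)^{q-2}\big(v_i-\xi_i+o(\sigma_j)\big).$$

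This proves (3.10).

Let $e_i$ be the unit vector of the coordinate $v_i$. Two cases of (3.10) can be recognized without knowing $\omega$.

- If $\lambda\notin(\frac12,2)$, then $v_0-\xi_0=\sigma_0(\lambda-t)$ has the sign of $\lambda-1$ and modulus at least $\sigma_0/6$.
- If $\lambda\in[\frac14,4]$ and $i\ge1$, then $\xi_i=\sigma_j\lambda\chi_i$, so $v_i-\xi_i=\lambda\sigma_ju_i$.

So take $e=\operatorname{sgn}(\lambda-1)e_0$ in the first case, and $e=\operatorname{sgn}(u_i)e_i$ in the second case when $|u_i|\ge\frac1{10}$. In both cases

$$\langle e,\nabla\Psi(x-z)\rangle\ge c\,a,\qquad\text{where } a=s_d^{q-2}\sigma_d . \tag{3.11}$$

There is a third direction for distant points. If $\Gamma(x)<1$, then $q\Psi_0(x)>3^q$, so $\|x\|>2.9$, while $\|z\|\le1.1$. Hence

$$\|z\|\le\tfrac23\|x-z\|,\qquad\langle x,\nabla\Psi(x-z)\rangle\ge\Psi(x-z)-\Psi(-z)\ge c. \tag{3.12}$$

**Step 4: The mapping.** With $\lambda$ and $u_i$ evaluated at $x$, define

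$$W_0=x-z,\qquad W_i=\beta(10u_i)W_{i-1}+\big(1-\beta(10u_i)\big)\operatorname{sgn}(u_i)e_i\quad(1\le i\le M),$$

$$W=\beta(\log_2\lambda)W_M+\big(1-\beta(\log_2\lambda)\big)\operatorname{sgn}(\lambda-1)e_0,$$

$$V=\Gamma(x)\Big[\beta(6\langle\hat x,\omega\rangle)W+\big(1-\beta(6\langle\hat x,\omega\rangle)\big)(x-z)\Big]+\big(1-\Gamma(x)\big)x .$$

Let $\tau=a/K$ and $Tx=x-\tau V(x)$. The field $V$ is smooth and $|DV|\lesssim1/\sigma_d$, so $T$ is $2$-Lipschitz. Also $V(z)=0$.

The vector $V(x)$ is a convex combination of three kinds of vectors:

- the vector $x-z$;
- vectors $e$ satisfying (3.11), which occur only under (3.9);
- the vector $x$, which occurs only under (3.12).

A step of size $\tau$ along the first kind multiplies $\|x-z\|$ by $1-\tau$. A step along the third kind multiplies it by at most $1-\tau/3$. For the second kind, $|D^2\Psi|\lesssim1$ gives

$$\Psi(v-\tau e)\le\Psi(v)-c\tau a/2,\qquad\text{where }\Psi(v)\lesssim1 .$$

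Put $\epsilon_0=\tau a/K$. By convexity of the norm, $\|Tx-z\|\le(1-\epsilon_0)\|x-z\|$. Since $\log(1/\epsilon_0)=O(nd\theta^d)$, we have $\epsilon\le\epsilon_0$ when $C$ is large. This proves (ii).

Call $x$ *blocked* if $\lambda\notin[\frac14,4]$, or if $|u_i|>\frac15$ for some $i$. Near a blocked point, $W$ does not involve $z$.

Call a vector $x$ *typical* if $|\langle\hat x,\omega\rangle|\le|\hat x|/40$. Near a typical point,

$$V=\Gamma W+(1-\Gamma)x .$$

By (3.6), $\Psi=\Psi_0$ near every typical nonzero vector.

If $x$ is blocked and typical, then either $V(x)=x$ with $|x|\ge6$, or (3.11) and (3.12) give $\langle V,\nabla\Psi(x-z)\rangle\ge ca$ with $|\nabla\Psi(x-z)|\lesssim1$. Consequently,

$$|x-Tx|>\epsilon_0\qquad\text{at every blocked typical point.} \tag{3.13}$$

**Step 5: Unblocked points are hard to find.** Fix the random seed of the algorithm, and count its output as a last call to $T$. Consider an *ideal run*, in which norm calls are answered from $\Psi_0$ and calls to $T$ are answered from the field $\Gamma W+(1-\Gamma)x$. We uncover the labels only as they are needed.

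A call at $x$ with $\lambda\notin[\frac14,4]$ needs no labels. For any other call, put $\rho_j=\sigma_j/K$ and proceed through the levels $j=d,d-1,\dots,1$ as follows.

1. If no earlier *probe* $y'$ of level $j$ has $|y_{[j]}-y'_{[j]}|_\infty\le\rho_j$, make $y$ a probe of level $j$. A new probe *tests* the indices $i$ of level $j$ in decreasing order. The test of $i$ uncovers all labels $\phi_{i,\gamma}$ with $|\gamma-y_{[j-1]}/s_j|_\infty\le3$. It *fails* if $|u_i(y)|>\frac3{10}$, and the probe then stops. A probe with no failed test is *successful*.
2. Take the earliest probe $y'$ of level $j$ with $|y_{[j]}-y'_{[j]}|_\infty\le\rho_j$. If it is not successful, stop. Otherwise go on to the next level.

If the call passes level $1$, we end the run and call this a *break*.

In item 2 we have $|u_i(y)-u_i(y')|\lesssim1/K$ for all $i$ of level $j$. So if the procedure stops because the test of $i$ failed, then $|u_i(y)|>\frac15$ and $x$ is blocked. Near $x$, the field $W$ then depends only on the functions $u_h$ with $h\ge i$. Since $\rho_j<s_j$ at every level, these are determined near $x$ by uncovered labels. Thus, up to a break, the ideal run is a function of the uncovered labels and is independent of $\omega$.

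Let $P_j$ be the number of probes of level $j$. Call a test *fresh* if none of its labels was uncovered before. By (3.5), a fresh test fails with conditional probability at least $\frac12$. Each probe has at most one failed test. Hence the expected number of fresh tests at level $j$ is at most $2\,\mathbb EP_j$.

Join two probes of level $j$ if $|y_{[j-1]}-y'_{[j-1]}|_\infty\le6s_j$. Let $S_j$ be the number of connected components that contain a successful probe. In such a component, each of the $m$ indices of level $j$ is tested. The earliest test of each index in the component is fresh, because probes that share a label are joined. Therefore

$$m\,\mathbb ES_j\le2\,\mathbb EP_j .$$

Now let $j\ge2$. A component has diameter at most $6Qs_j$ in the coordinates $y_{[j-1]}$. Every probe of level $j-1$ lies within $\rho_j$ of a successful probe of level $j$. Distinct probes of level $j-1$ are at distance more than

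$$\rho_{j-1}=Ks_j>6Qs_j+2\rho_j,$$

so they are attached to distinct components. Thus $P_{j-1}\le S_j$.

Finally, $P_d\le Q$, and a break implies $S_1\ge1$. Hence

$$\Pr(\text{break})\le Q(2/m)^d .$$

**Step 6: Comparison with the real run.** The ideal run involves at most $Q$ points. For a call to $J_p^{-1}$, we take the returned point. These points are independent of $\omega$, which has at least $n/2$ coordinates. By Lemma 2.4, they are all typical except with probability at most $2Qe^{-n/6400}$.

Suppose they are all typical and there is no break. Then every ideal answer equals the real answer, so the two runs coincide. The output is blocked and typical, and by (3.13) it is not an $\epsilon$-fixed point. Averaging over the seed proves (iii). □

Let $\mathcal C_{p,k}(n,\epsilon)$ be the least number of calls with which a local algorithm finds an $\epsilon$-fixed point with probability at least $\frac12$. Here the algorithm must succeed for every $(p,k,n^C)$-regular norm and every quasi-nonexpansive $T:\mathbb R^n\to\mathbb R^n$ with a fixed point in $\mathbb B(0,1)$, where $C$ is the constant of Theorem 3.2.

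**Corollary 3.3** *Fix $p,k\ge2$ and $a>2$, and let $\epsilon=2^{-n^a}$. As $n\to\infty$,*

$$\mathcal C_{p,k}(n,\epsilon)=n^{\Theta(\log n)}\quad\text{if } k>p,\qquad\qquad\mathcal C_{p,k}(n,\epsilon)\ge2^{\Omega(n)}\quad\text{if } k\le p .$$

*The implied constants depend on $p,k,a$.*

*Proof* If $k\le p$, apply Theorem 3.2 with $m=4$ and $d=\lfloor n/10\rfloor$. If $k>p$, apply it with $m=\lceil2\sqrt n\rceil$ and $d=\lfloor\log n/\log\theta\rfloor$. Then $Cnd\theta^d\le n^a$ for large $n$, and $(2/m)^d\le n^{-d/2}$. The matching upper bound is Theorem 3.1. □

## 4 Applications

### 4.1 Split equality problems

Adding one linear equation removes the threshold in $k$ and makes the problem hard at much lower accuracy. Consider (1.1) with

$$E_1=\mathbb R^n,\qquad E_2=E_3=\mathbb R,\qquad Ax=x_0,\qquad B=0,\qquad T_2=I,$$

where $x_0$ is a known coordinate of $x$.

**Theorem 4.1** *Fix $p,k\ge2$ and let $n$ be sufficiently large. There is a random pair $(\|\cdot\|,T_1)$ on $\mathbb R^n$ such that:*

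(i) *The norm is $(p,k,n^C)$-regular, and $\|\cdot\|^2-|\cdot|^2$ has $C^k$-norm $O(1/n)$ on $\{\frac12\le|x|\le2\}$.*

(ii) *The mapping $T_1$ is $C^\infty$ and quasi-nonexpansive. It has a unique fixed point $z$, with $|z|=1$ and $Az=0$.*

(iii) *A local algorithm that, with probability at least $\frac12$, finds $x$ with $|x-T_1x|\le n^{-C}$ and $|Ax|\le n^{-C}$ must make at least $2^{cn}$ calls.*

*Proof* Use the construction of Theorem 3.2 with $k$ replaced by $\max\{k,p\}+1$, and with $m=4$, $d=\lfloor n/10\rfloor$. Then $q=2$, and (i) holds. Define

$$T_1x=x-\big(\tau+\sigma_0^2\,\beta(16\lambda)\big)V(x).$$

The step size has changed only where $|\lambda|<\frac18$, and there $W=-e_0$. By (3.10), this direction satisfies $\langle-e_0,\nabla\Psi(x-z)\rangle\ge c\sigma_0$ under (3.9). Since $|D^2\Psi|\le2$, a step of size at most $2\sigma_0^2$ along it strictly decreases $\|x-z\|$. The other two kinds of directions allow any step size in $(0,1]$. This proves (ii).

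The new step size is a known function of $x$, so Steps 5 and 6 apply unchanged. Except with probability (3.4), the output $x$ is typical. Suppose also that $|x_0|\le\sigma_0/16$. Then the step size is at least $\sigma_0^2$, and

$$V(x)=-\Gamma(x)e_0+(1-\Gamma(x))x .$$

If $\Gamma(x)=0$, then $|V(x)|\ge6$. Otherwise $|\nabla\Psi(x-z)|\le14\sqrt n$, so (3.10) and (3.12) give $|V(x)|\ge c\sigma_0/\sqrt n$. In both cases $|x-T_1x|>\sigma_0^4$. Since $\sigma_0$ is a fixed negative power of $n$, (iii) follows. □

For comparison we record a standard consequence of the cutting-plane method. Write

$$\operatorname{prox}_f(x)=\operatorname{argmin}_u\{f(u)+\Delta_p(u,x)\}.$$

This mapping satisfies (1.4), and its fixed points are the minimizers of $f$ (see Taiwo et al. 2019, Section 2).

**Proposition 4.2** *Let $E_1,E_2,E_3$ have total dimension $n$ and $(p,2,\kappa)$-regular norms, and let $|A|,|B|\le\kappa$ and $\epsilon\in(0,1)$. Suppose that $T_1,T_2$ satisfy (1.4), and that (1.2) has a solution in the Euclidean unit ball. Given oracles for $T_1,T_2$, the proximal and duality mappings, and $A,B,A^*,B^*$, one can find $(x,y)$ for which*

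$$|x-T_1x|,\quad|x-\operatorname{prox}_fx|,\quad|y-T_2y|,\quad|y-\operatorname{prox}_gy|,\quad|Ax-By|$$

*are all at most $\epsilon$, at a cost polynomial in $n$ and $\log(\kappa/\epsilon)$.*

*Proof* If $S$ satisfies (1.4) and $z\in F(S)$, then

$$\langle J_px-J_pSx,x-z\rangle=\Delta_p(z,x)+\Delta_p(x,Sx)-\Delta_p(z,Sx)\ge\kappa^{-1}|x-Sx|^p .$$

Put $w=J_p(Ax-By)$. For a solution $(x^*,y^*)$,

$$\langle A^*w,x-x^*\rangle-\langle B^*w,y-y^*\rangle=\|Ax-By\|^p\ge\kappa^{-p}|Ax-By|^p .$$

Add these five inequalities. We obtain a computable vector $\zeta$ such that $\langle\zeta,(x-x^*,y-y^*)\rangle>(\epsilon/\kappa)^p$ whenever one of the five residuals exceeds $\epsilon$. By (1.4), (R1) and (R2), $|\zeta|\le\kappa^{O(1)}$ on the unit ball. Apply Lemma 2.3 on that ball with $\eta=(\epsilon/\kappa)^p$. One of the points it produces has all five residuals at most $\epsilon$. □

Thus, for black-box norms, conditions (1.3) and (1.4) lead to split equality problems whose complexities differ exponentially.

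### 4.2 Contractions and common fixed points

**Corollary 4.3** *Let $k>p$, let $X,\rho,\epsilon,L$ be as in Theorem 3.1, and equip $\mathbb R^n$ with a $(p,k,\kappa)$-regular norm.*

(i) *Suppose $T:X\to X$ is a contraction with known factor $1-\mu$ and fixed point $z\in\mathbb B(0,1)$. Then a point within distance $\epsilon$ of $z$ can be found at cost $\kappa^{O(1)}(nL')^{O(\log L')}$, where $L'=L+\log_2(1/\mu)$.*

(ii) *Suppose $T_1,\dots,T_N:X\to X$ are quasi-nonexpansive and have a common fixed point in $\mathbb B(0,1)$. Then a common $\epsilon$-fixed point can be found at cost $N\kappa^{O(1)}(nL)^{O(\log L)}$.*

*Proof* For (i), use Theorem 3.1 and the bound $|x-z|\le\kappa^2|x-Tx|/\mu$. For (ii), let $Tx=T_ix$, where $i$ maximizes $|x-T_ix|$. Then $T$ is quasi-nonexpansive and $F(T)=\bigcap_iF(T_i)$. Theorem 3.1 applies, since it does not require continuity. □

## 5 Examples

**Example 5.1** Let $\|x\|=\sum_{s=1}^N|A_sx|$, where the $A_s$ are invertible matrices and $N$, $|A_s|$ and $|A_s^{-1}|$ are at most $n^{O(1)}$. On the unit sphere, the derivatives of each fixed order are bounded by $n^{O(1)}$. With $\Phi=\frac12\|\cdot\|^2$,

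$$D^2\Phi(x)[w,w]=\langle\nabla\|x\|,w\rangle^2+\|x\|\sum_s\frac{\operatorname{dist}(A_sw,\mathbb RA_sx)^2}{|A_sx|}.$$

The second term controls the distance of $w$ from $\mathbb Rx$. The first controls the remaining component, because $\langle\nabla\|x\|,x\rangle=\|x\|$. Hence the norm is $(2,3,n^{O(1)})$-regular. In general it is neither coordinatewise nor a root of a polynomial. Theorem 3.1 gives a quasi-polynomial algorithm for its nonexpansive mappings that have a fixed point in the unit ball.

**Example 5.2** For $p\ge2$, the $\ell_p$-norm is $(p,p,n^{O(1)})$-regular. When $p$ is not an even integer it has no higher order of smoothness, so it lies exactly on the threshold $k=p$. By Corollary 3.3, an extension of the polynomial-time algorithms for $\ell_p$ to all black-box norms of this regularity would have to use more than inequality (1.3).

On the other hand, for $p>2$ the norm $(|x|^2+\|x\|_p^2)^{1/2}$ is $(2,p,n^{O(1)})$-regular, and Theorem 3.1 applies to it.
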